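# Online Learning from Non-identical Distributions: A Short Proof without Drift Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online algorithms with a decreasing regularization parameter are usually analyzed by following a moving target, the minimizer of the current regularized risk. We give a short, self-contained proof of the main theorem of Hu and Zhou (2009) in which the target stays fixed. Every iterate in the second half of the run is compared with the final minimizer. The change of regularization parameter is then handled by completing one square, and the resulting recursion is summed as a geometric series. The proof gives the original rate for the whole original range of parameters, and it does not need the local Lipschitz condition on the gradient of the loss. One further inequality sharpens the rate, with a consequence for classification with the hinge loss.

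**Keywords:** online learning, non-identical sampling, convex loss, regularization, reproducing kernel Hilbert space

## 1. Introduction

Smale and Zhou (2009) studied online least square regression when the distribution of the sample changes with time. Hu and Zhou (2009) treated general convex losses. Their main result, Theorem 26, bounds the distance in a reproducing kernel Hilbert space between the last iterate and a regularized risk minimizer. We prove that theorem by a simpler argument, which uses only convexity and elementary Hilbert space geometry. We begin with the setting.

### 1.1 The Sampling Model

Let $(X,d)$ be a metric space, $Y\subset\mathbb R$ a compact set and $Z=X\times Y$. Fix $0<s\le1$. The Hölder space $C^s(X)$ has the norm
$$\|f\|_{C^s(X)}=\sup_x|f(x)|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{d(x,x')^s},$$
and $C^s(Y)$ is defined likewise.

The samples $z_t=(x_t,y_t)$ are independent, and $z_t$ has law $\rho^{(t)}$. These laws share their conditional distributions $\rho_x$ on $Y$, while their marginals $\rho_X^{(t)}$ vary. We write $\rho$ for the law with the same conditionals and a limiting marginal $\rho_X$. The conditions on the sampling are that, for some $C,b>0$ and $C_\rho\ge0$,
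$$\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le Ct^{-b},\qquad t\in\mathbb N,\tag{1}$$
$$\|\rho_x-\rho_{x'}\|_{(C^s(Y))^*}\le C_\rho\, d(x,x')^s,\qquad x,x'\in X.\tag{2}$$

### 1.2 The Algorithm

Let $K$ be a bounded Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Then $f(x)=\langle f,K_x\rangle_K$ and $|f(x)|\le\kappa\|f\|_K$.

The loss $V:Y\times\mathbb R\to[0,\infty)$ is convex in its second variable, and $\partial V(y,u)$ is any measurable choice of subgradient. As in Hu and Zhou (2009), it is a standing assumption that
$$\|V\|:=\sup_{y\in Y}V(y,0)+\sup_{y\in Y,\ 0<|u|\le1}\frac{|V(y,u)-V(y,0)|}{|u|}<\infty.$$
In particular $V(y,\pm1)\le\|V\|$.

**Definition 1** *The fully online algorithm starts at $f_1=0$ and sets*
$$f_{t+1}=f_t-\eta_tG_t,\qquad G_t=\xi_tK_{x_t}+\lambda_tf_t,\qquad \xi_t=\partial V(y_t,f_t(x_t)).\tag{3}$$
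*Throughout, $\lambda_t=\lambda_1t^{-\gamma}$ and $\eta_t=\eta_1t^{-\alpha}$ with $\lambda_1,\eta_1,\gamma,\alpha>0$.*

Let $\mathcal E(f)=\int_ZV(y,f(x))\,d\rho$, and let $\mathcal E^{(t)}(f)$ be the same integral against $\rho^{(t)}$. The *regularizing function* is
$$f_\lambda^V=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|_K^2\Big\}.$$
Our object is the *sample error* $\|f_{T+1}-f_{\lambda_T}^V\|_K$. We may suppose $\kappa\|V\|>0$, since otherwise every $f_t$ and every $f_\lambda^V$ is zero.

## 2. Error Bounds for General Losses and for Classification

Let $f_\rho^V$ minimize $\mathcal E$ over measurable functions. The *approximation error* is
$$\mathcal D(\lambda)=\mathcal E(f_\lambda^V)-\mathcal E(f_\rho^V)+\frac\lambda2\|f_\lambda^V\|_K^2.$$
Since $\mathcal D(\lambda)\le\mathcal E(0)\le\|V\|$, we have
$$\|f_\lambda^V\|_K^2\le 2\mathcal D(\lambda)/\lambda\le2\|V\|/\lambda.\tag{4}$$

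**Definition 2** *With $r(\lambda)=\max\{\kappa\|V\|/\lambda,\sqrt{2\|V\|/\lambda}\}$, the growth of the loss is measured by*
$$N(\lambda)=\sup_{y\in Y,\ |u|\le\kappa r(\lambda)}|\partial V(y,u)|,\qquad \widetilde N(\lambda)=\sup_{|u|\le\kappa r(\lambda)}\|V(\cdot,u)\|_{C^s(Y)}.$$

### 2.1 Rates for a General Convex Loss

**Theorem 3** *Assume the following.*

1. *$K\in C^s(X\times X)$, and $|K(x,x)-2K(x,x')+K(x',x')|\le\kappa_{2s}^2\,d(x,x')^{2s}$ for some $\kappa_{2s}>0$ and all $x,x'\in X$.*
2. *For some $p\ge0$ and $N_1>0$, we have $N(\lambda)\le N_1\lambda^{-p}$ and $\widetilde N(\lambda)\le N_1\lambda^{-p-1}$ whenever $0<\lambda\le\lambda_1$.*
3. *The marginal distributions satisfy (1).*
4. *The conditional distributions satisfy (2).*
5. *$\mathcal D(\lambda)\le\mathcal D_0\lambda^\beta$ for some $0<\beta\le1$, $\mathcal D_0>0$ and all $\lambda>0$.*

*Let*
$$0<\gamma<\frac2{5+4p-\beta},\qquad(2p+1)\gamma<\alpha<1-\frac{\gamma(3-\beta)}2,\tag{5}$$
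$$\eta_1\big(\kappa^2N_1\lambda_1^{-p}+\lambda_1\big)\le1.\tag{6}$$
*Then for every $T\in\mathbb N$,*
$$\mathbb E\|f_{T+1}-f_{\lambda_T}^V\|_K^2\le C_*T^{-\theta},$$
*where $C_*$ is the explicit constant (13), independent of $T$, and*
$$\theta=\min\{2-\gamma(3-\beta)-2\alpha,\ \ \alpha-\gamma(2p+1),\ \ b-\gamma(2+p)\}.$$

Theorem 26 of Hu and Zhou (2009) has the same conclusion under stronger hypotheses. It also assumes
$$M_0:=\sup_{y\in Y,\ 0<|u|\le1}\frac{|\partial V(y,u)-\partial V(y,0)|}{|u|}<\infty,$$
and it requires $\eta_1(\kappa^2M_0+2\kappa^2N_1\lambda_1^{-p}+\lambda_1)\le1$, which implies (6).

The original proof, which builds on Ye and Zhou (2007), compares $f_{t+1}$ with $f_{\lambda_t}^V$. It therefore needs a bound for the *drift error* $\|f_{\lambda_t}^V-f_{\lambda_{t-1}}^V\|_K$, a weighted inequality to change the target at every step, and an estimate for recursions with variable coefficients. A moving target is also used by Tarrès and Yao (2014) for least squares and by Kassing et al. (2025) for smooth objectives. The leanest version we know for nonsmooth objectives is that of Amini and Yousefian (2019, Proposition 1 and Lemma 6), for identically distributed samples and a compact domain. It too bounds the drift and arrives at a recursion with variable coefficients. Our proof, given in Sections 3 and 4, uses none of these three steps.

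The same argument yields a better exponent after a short addition, made in Section 5.

**Theorem 4** *Under the assumptions of Theorem 3, $\mathbb E\|f_{T+1}-f_{\lambda_T}^V\|_K^2=O(T^{-\theta^*})$ with*
$$\theta^*=\min\Big\{2-\gamma(3-\beta)-2\alpha,\ \ \alpha-\gamma(p+1),\ \ b-\frac{\gamma(3+p)}2\Big\}\ge\theta.$$
*If $\partial V$ is bounded, this holds without (6).*

The last assertion contains Proposition 28 of Hu and Zhou (2009).

### 2.2 Rates for the Hinge Loss

Let $Y=\{1,-1\}$ and $f_\rho(x)=\int_Yy\,d\rho_x$. Write $\mathcal R$ for the probability of misclassification under $\rho$, and $f_c=\operatorname{sgn}f_\rho$ for the Bayes rule.

**Corollary 5** *Let $V(y,u)=(1-yu)_+$ and $f_\rho\in C^s(X)$. Suppose that assumptions 1, 3 and 5 of Theorem 3 hold with $b>\frac38$. For $\gamma=\frac14$, $\alpha=\frac12+\frac\beta{12}$ and any $\lambda_1,\eta_1>0$,*
$$\mathbb E\big(\mathcal R(\operatorname{sgn}f_{T+1})-\mathcal R(f_c)\big)=O\Big(T^{-\min\{\frac\beta4,\ \frac18+\frac\beta{24},\ \frac b2-\frac3{16}\}}\Big).$$

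For the same $\gamma$ and $\alpha$, Theorem 11 of Hu and Zhou (2009) requires $b>\frac12$ and has $\frac b2-\frac14$ as the last entry of the minimum.

## 3. Key Analysis with a Fixed Target

We need a bound on the iterates, a comparison of $\mathcal E^{(t)}$ with $\mathcal E$, and a one-step inequality.

### 3.1 Bounding the Iterates

**Lemma 6** *If $\eta_t(\kappa^2N(\lambda_t)+\lambda_t)\le1$ for all $t$, then $\|f_t\|_K\le\kappa\|V\|/\lambda_t$ for all $t$.*

**Proof** Put $u=f_t(x_t)$. For $v=\pm1$, convexity gives $\xi_t(v-u)\le V(y_t,v)-V(y_t,u)\le\|V\|$. Hence, whatever the step sizes,
$$|\xi_t|\le\|V\|+\xi_tf_t(x_t).\tag{7}$$
It follows that $\xi_t=\zeta+cu$ with $|\zeta|\le\|V\|$ and $0\le c\le|\xi_t|$. Indeed, if $|\xi_t|\le\|V\|$, take $c=0$. Otherwise (7) shows that $\xi_tu>0$ and that $c=(|\xi_t|-\|V\|)/|u|$ works. Now (3) reads
$$f_{t+1}=Af_t-\eta_t\zeta K_{x_t},\qquad Af=(1-\eta_t\lambda_t)f-\eta_tc\,\langle f,K_{x_t}\rangle_KK_{x_t}.$$

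Suppose the bound holds at step $t$, as it does for $t=1$. Then $c\le|\xi_t|\le N(\lambda_t)$. The operator $A$ multiplies vectors orthogonal to $K_{x_t}$ by $1-\eta_t\lambda_t$, and it multiplies $K_{x_t}$ by $1-\eta_t\lambda_t-\eta_tcK(x_t,x_t)\ge0$. So $\|A\|\le1-\eta_t\lambda_t$, and
$$\|f_{t+1}\|_K\le(1-\eta_t\lambda_t)\frac{\kappa\|V\|}{\lambda_t}+\eta_t\kappa\|V\|=\frac{\kappa\|V\|}{\lambda_t}\le\frac{\kappa\|V\|}{\lambda_{t+1}}.\qquad\blacksquare$$

### 3.2 Bounding the Effect of the Changing Distribution

**Lemma 7** *Under assumptions 1, 3 and 4 of Theorem 3, every $f\in\mathcal H_K$ with $\|f\|_K\le r(\lambda)$ satisfies*
$$|\mathcal E^{(t)}(f)-\mathcal E(f)|\le Ct^{-b}\big\{\kappa_{2s}r(\lambda)N(\lambda)+(1+C_\rho)\widetilde N(\lambda)\big\}.$$

**Proof** The difference equals $\int_XJ\,d(\rho_X^{(t)}-\rho_X)$, where $J(x)=\int_YV(y,f(x))\,d\rho_x(y)$. Clearly $|J|\le\widetilde N(\lambda)$. Replacing first $f(x)$ by $f(x')$ and then $\rho_x$ by $\rho_{x'}$, we get from (2)
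$$|J(x)-J(x')|\le N(\lambda)|f(x)-f(x')|+C_\rho\widetilde N(\lambda)\,d(x,x')^s.$$
Also $|f(x)-f(x')|\le\|f\|_K\|K_x-K_{x'}\|_K\le r(\lambda)\kappa_{2s}d(x,x')^s$. So the expression in braces bounds $\|J\|_{C^s(X)}$, and (1) applies. ■

### 3.3 Bounding the Effect of the Changing Regularization Parameter

In the next lemma the parameter $\lambda$ of the target need not equal the parameter $\lambda_t$ of the algorithm. This freedom is what removes the drift error.

**Lemma 8** *Let $\lambda>0$, $g=f_\lambda^V$ and $\Delta_t=(\mathcal E^{(t)}-\mathcal E)(g)-(\mathcal E^{(t)}-\mathcal E)(f_t)$. Then*
$$\mathbb E_{z_t}\|f_{t+1}-g\|_K^2\le(1-\eta_t\lambda_t)\|f_t-g\|_K^2+\eta_t\lambda_t\Big(1-\frac\lambda{\lambda_t}\Big)^2\|g\|_K^2+2\eta_t\Delta_t+\eta_t^2\,\mathbb E_{z_t}\|G_t\|_K^2.$$

**Proof** Put $h=f_t-g$. For $0<\varepsilon\le1$, the convexity of $\mathcal E$ and the minimality of $g$ give
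$$\mathcal E(f_t)-\mathcal E(g)\ge\frac{\mathcal E(g+\varepsilon h)-\mathcal E(g)}\varepsilon\ge-\lambda\langle g,h\rangle_K-\frac{\lambda\varepsilon}2\|h\|_K^2.$$
Let $\varepsilon\to0$. Since $\xi_th(x_t)\ge V(y_t,f_t(x_t))-V(y_t,g(x_t))$ and $z_t$ is independent of $f_t$, we obtain
$$\mathbb E_{z_t}[\xi_th(x_t)]\ge\mathcal E^{(t)}(f_t)-\mathcal E^{(t)}(g)\ge-\lambda\langle g,h\rangle_K-\Delta_t.$$
Add $\lambda_t\langle f_t,h\rangle_K=\lambda_t\|h\|_K^2+\lambda_t\langle g,h\rangle_K$ and multiply by two:
$$\begin{aligned}2\,\mathbb E_{z_t}\langle G_t,h\rangle_K&\ge2\lambda_t\|h\|_K^2+2(\lambda_t-\lambda)\langle g,h\rangle_K-2\Delta_t\\&\ge\lambda_t\|h\|_K^2-\lambda_t(1-\lambda/\lambda_t)^2\|g\|_K^2-2\Delta_t.\end{aligned}$$
The last step discards the square $\lambda_t\|h+(1-\lambda/\lambda_t)g\|_K^2$. Expanding $\|f_{t+1}-g\|_K^2=\|h-\eta_tG_t\|_K^2$ finishes the proof. ■

## 4. Bounds for the Sample Error

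We apply Lemma 8 with $\lambda=\lambda_T$ on the range $T/2\le t\le T$, where $\eta_t$ and $\eta_t\lambda_t$ vary by a factor of at most two.

**Proposition 9** *Let $\alpha+\gamma\le1$. Fix $T$ with $q:=\eta_T\lambda_T\le1$, and put $g=f_{\lambda_T}^V$. Suppose that the numbers $r,G,\delta$ satisfy, for every sample and all $T/2\le t\le T$,*
$$\|f_t\|_K,\ \|g\|_K\le r,\qquad\|G_t\|_K\le G,\qquad\sup_{\|f\|_K\le r}|\mathcal E^{(t)}(f)-\mathcal E(f)|\le\delta.\tag{8}$$
*Then*
$$\mathbb E\|f_{T+1}-g\|_K^2\le4r^2e^{-qT/2}+\frac{4\|g\|_K^2}{(qT)^2}+\frac{4\eta_TG^2}{\lambda_T}+\frac{8\delta}{\lambda_T}.\tag{9}$$

**Proof** For $T/2\le t\le T$ we have $q\le\eta_t\lambda_t\le2q$, $\eta_t\le2\eta_T$, $\Delta_t\le2\delta$, and
$$0\le1-\lambda_T/\lambda_t=1-(t/T)^\gamma\le(T-t)/T.$$
By Lemma 8, the numbers $a_t=\mathbb E\|f_t-g\|_K^2$ therefore satisfy
$$a_{t+1}\le(1-q)a_t+2q\|g\|_K^2\frac{(T-t)^2}{T^2}+4\eta_T^2G^2+8\eta_T\delta.\tag{10}$$
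Iterate from $t=\lceil T/2\rceil$, where $a_t\le4r^2$, up to $t=T$. There are at least $T/2$ steps, and the terms added at step $t=T-k$ are multiplied by $(1-q)^k$. So (9) follows from
$$\sum_{k\ge0}(1-q)^k=\frac1q,\qquad\sum_{k\ge0}k^2(1-q)^k=\frac{(1-q)(2-q)}{q^3}\le\frac2{q^3}.\qquad\blacksquare$$

The last three terms of (9) give the three entries of $\theta$, as we now check by substitution.

**Proof of Theorem 3** By (5), $p\gamma<\alpha$ and $\alpha+\gamma<1$. So (6) and assumption 2 give $\eta_t(\kappa^2N(\lambda_t)+\lambda_t)\le1$ for all $t$. In particular $q\le1$. By Lemma 6, (4), and Lemma 7 with $\lambda=\lambda_T$, condition (8) holds with
$$r=r(\lambda_T)\le r(\lambda_1)T^\gamma,\qquad G=A_1T^{p\gamma},\qquad\delta=A_2T^{(p+1)\gamma-b},\tag{11}$$
where
$$A_1=\kappa\big(N_1\lambda_1^{-p}+\|V\|\big),\qquad A_2=2^bCN_1\lambda_1^{-p}\big\{\kappa_{2s}r(\lambda_1)+(1+C_\rho)/\lambda_1\big\}.$$
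Moreover $qT=\eta_1\lambda_1T^{1-\alpha-\gamma}$, and $\|g\|_K^2\le2\mathcal D_0\lambda_T^{\beta-1}$ by (4). Hence the last three terms of (9) sum to at most
$$\frac{8\mathcal D_0}{\eta_1^2\lambda_1^{3-\beta}}T^{-(2-\gamma(3-\beta)-2\alpha)}+\frac{4\eta_1A_1^2}{\lambda_1}T^{-(\alpha-\gamma(2p+1))}+\frac{8A_2}{\lambda_1}T^{-(b-\gamma(2+p))}.\tag{12}$$

The first term of (9) decays faster than any power of $T$. For an explicit constant, use $e^{-x}\le m!\,x^{-m}$ with $m=\lceil1/(1-\alpha-\gamma)\rceil$ to get $e^{-qT/2}\le m!\,(2/(\eta_1\lambda_1))^mT^{-1}$. Since $\theta\le\alpha-\gamma<1-2\gamma$, the theorem holds with
$$C_*=4r(\lambda_1)^2\,m!\Big(\frac2{\eta_1\lambda_1}\Big)^m+\frac{8\mathcal D_0}{\eta_1^2\lambda_1^{3-\beta}}+\frac{4\eta_1A_1^2+8A_2}{\lambda_1}.\tag{13}$$
■

**Remark 10** Several ingredients are inherited. The contraction argument in Lemma 6 goes back to Ying and Zhou (2006). Lemma 7 is a one-function form of Lemma 18 of Hu and Zhou (2009), and Lemma 8 with $\lambda=\lambda_t$ is their Lemma 16. Fixed comparison points are standard in regret analysis, also with varying regularization (Bartlett et al., 2007). They appear as well for Tikhonov flows (Cominetti et al., 2008) and for unregularized kernel iterations (Lin et al., 2016). Cutting a recursion at $T/2$ is a common device; see, for example, Bach and Moulines (2011).

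Two steps are, to our knowledge, new for this problem. The first is to fix the target at $f_{\lambda_T}^V$. The mismatch of parameters $k$ steps before the end then has square at most $(k/T)^2$, and geometric discounting in (10) recovers the exact exponent previously obtained from the drift error. The second is the splitting of $\xi_t$ by means of (7), which makes the hypothesis $M_0<\infty$ unnecessary.

## 5. Sharper Bounds and Binary Classification

The proof of Theorem 3 is complete. For the two additional results we apply Proposition 9 on a smaller ball. Its radius comes from a standard energy estimate for nonnegative losses, of the kind used by Lin et al. (2016).

### 5.1 Proof of Theorem 4

There is a constant $B$ with $\eta_t\kappa^2\xi_t^2\le B$ for all $t$. This is clear if $\partial V$ is bounded. Under (6) it follows from Lemma 6, which gives $|\xi_t|\le N_1\lambda_t^{-p}$, and from $\alpha>2p\gamma$.

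Let $t_1$ be the first index with $\eta_t\lambda_t\le1$. By (7), $-\xi_tf_t(x_t)\le\|V\|$. Squaring the norm in (3) therefore gives
$$\|f_{t+1}\|_K^2\le(1-\eta_t\lambda_t)\|f_t\|_K^2+\eta_t(2\|V\|+B),\qquad t\ge t_1.$$
Choose a constant $R\ge2\|V\|+B$ such that $\|f_t\|_K^2\le R/\lambda_t$ for $t\le t_1$ and every sample. This is possible because either $t_1=1$ or $\partial V$ is bounded. By induction, $\|f_t\|_K^2\le R/\lambda_t$ for all $t$.

Take $r=\sqrt{R/\lambda_T}$, which also bounds $\|f_{\lambda_T}^V\|_K$ by (4). Fix $0<\mu_1\le\lambda_1$ with $\kappa\|V\|/\mu_1\ge\sqrt{R/\lambda_1}$, and put $\mu=\mu_1T^{-\gamma/2}$. Then $r\le r(\mu)=O(T^{\gamma/2})$. By assumption 2 and Lemma 7 with $\lambda=\mu$, condition (8) holds with
$$G=\kappa N(\mu)+\sqrt{R\lambda_1}=O(T^{p\gamma/2}),\qquad\delta=O(T^{(p+1)\gamma/2-b}).$$
Using these values in (9) in place of (11) gives the exponent $\theta^*$ for $T\ge t_1$. The finitely many smaller $T$ affect only the constant. ■

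### 5.2 Proof of Corollary 5

For the hinge loss, $|\partial V|\le1$ and $\|V(\cdot,u)\|_{C^s(Y)}\le1+3|u|$, so assumption 2 holds with $p=0$. Every function $\varphi$ on $Y$ satisfies
$$\int_Y\varphi\,d(\rho_x-\rho_{x'})=\tfrac12\big(\varphi(1)-\varphi(-1)\big)\big(f_\rho(x)-f_\rho(x')\big),$$
so $f_\rho\in C^s(X)$ implies (2). The chosen $\gamma$ and $\alpha$ satisfy (5). Thus Theorem 4 applies, with $\theta^*=\min\{\frac14+\frac\beta{12},\,b-\frac38\}$.

Zhang (2004) showed that, for the hinge loss, every measurable $f$ satisfies $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_\rho^V)$. Since the loss is 1-Lipschitz,
$$\mathbb E\big(\mathcal R(\operatorname{sgn}f_{T+1})-\mathcal R(f_c)\big)\le\kappa\,\mathbb E\|f_{T+1}-f_{\lambda_T}^V\|_K+\mathcal D(\lambda_T)=O\big(T^{-\theta^*/2}+T^{-\beta/4}\big).\qquad\blacksquare$$
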